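\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RN}{\mathcal{RN}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Wide Randomized ReLU Networks Converge to Splines]
{Why Wide Randomized ReLU Networks Converge to Splines:\\
a Short Proof by a Change of Variable}
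\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heiss, Teichmann and Wutte proved that a univariate ReLU network with a random
first layer and a ridge regularized last layer approaches a weighted smoothing
spline as its width grows. Their theorem allows non-convex losses and gives
locally uniform convergence of the network and of its derivative. We give a short
proof. Measuring position by the accumulated squared first-layer weights turns
the network problem and the spline problem into one problem on $L^2(\R)$, posed
with empirical and with true distribution functions respectively. The
Glivenko--Cantelli argument and weak compactness finish the proof. Convergence
holds almost surely, the loss need not be Lipschitz, and the density of the kinks
need not be continuous or compactly supported.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Regularization of a neural network is prescribed on its weights, but its effect
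is judged on the function that is learned. For a given architecture this raises
two questions.
\begin{enumerate}[I.]
\item \textbf{Penalty}: Which functional on functions takes the place of the
penalty on weights when the network is wide?
\item \textbf{Convergence}: Do the optimal networks approach the functions that
are optimal for this functional?
\end{enumerate}
Heiss, Teichmann and Wutte \cite[Theorem~3.9]{HTW1} answered both for shallow
ReLU networks with scalar input and an untrained random first layer. The purpose
of this paper is to prove their theorem by a much shorter argument. We take their
definitions and use none of their lemmas.

\subsection{The Two Regression Problems}

On the side of the network, one minimizes
\[
L(\RN_w)+\alpha n\|w\|_2^2,\qquad \RN_w(x)=\sum_{k=1}^n w_k\max(0,b_k+v_kx),
\]
over $w\in\R^n$, where $L$ is a loss functional. On the side of the spline, one
minimizes
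\[
L(f_++f_-)+\alpha\int\frac{(f_+'')^2}{g_+}+\alpha\int\frac{(f_-'')^2}{g_-}
\]
over functions $f_+$ and $f_-$ that vanish, with their slopes, at $-\infty$ and
$+\infty$ respectively. The weights $g_\pm$ are determined by the law of
$(b_k,v_k)$.

\subsection{An Obstacle}

The two problems have different competitors. A network with a kink has infinite
curvature penalty, and a curved function is not a network. The proof in
\cite[Appendix~A.1]{HTW1} therefore approximates in both directions: it samples
$f_\pm''$ to build a network, and it mollifies the optimal network to build a
smooth function. To control the penalty of the latter, it shows that the optimal
ratios $w_k/v_k$ are of order $1/n$ and vary little between nearby kinks, for
which it needs a Lipschitz loss. The argument rests on twelve lemmas.

\subsection{Removing the Obstacle: a Change of Variable}

Suppose for illustration that all $v_k$ are positive. Sort the neurons by their
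kinks $\xi_k=-b_k/v_k$ and lay intervals of lengths $v_k^2/n$ end to end. Let
$u$ equal $nw_k/v_k$ on the $k$th interval. Then
\[
\RN_w'(x)=\int_0^{G_n(x)}u,\qquad n\|w\|_2^2=\int u^2,\qquad
\text{where } G_n(x)=\frac1n\sum_{\xi_k<x}v_k^2 .
\]
For a spline, define $u$ by $u\circ G=f_+''/g_+$. The substitution $t=G(x)$ gives
\[
f_+'(x)=\int_0^{G(x)}u,\qquad \int\frac{(f_+'')^2}{g_+}=\int u^2,\qquad
\text{where } G(x)=\int_{-\infty}^xg_+=\E\,G_n(x).
\]
These identities are exact. Both problems now have the same unknown $u$ and the
same penalty, and they differ only in the \emph{clock}, $G_n$ or $G$. So there is
no sampling, no mollification, and no approximation of one penalty by the other.
The only input from probability is that $G_n\to G$ uniformly.

\subsection{Related Work}

We compare with the results closest to ours, and then name the sources of the
method.
\begin{itemize}
\item The theorem and its limiting problem are due to \cite{HTW1}, and
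\cite{HTW2} extends them to multivariate inputs. Outside these two papers we know
of no proof for their full class of losses, which may be non-convex and may depend
on $f$ and $f'$ at a continuum of points.
\item Williams et al.\ \cite{Williams} relate minimum norm interpolation by such
networks to a weighted curvature penalty. For least squares, Jin and Mont\'ufar
\cite{JM} prove convergence of function values at rate $n^{-1/2}$, after a linear
adjustment of the data which Liang and Mont\'ufar \cite{LM} remove. These works
also analyze the training of both layers, but they concern the squared loss on
finitely many points.
\item For more general features, Celentano, Misiakiewicz and Montanari \cite{CMM}
obtain the wide limit of interpolation problems from a finite-dimensional convex
dual. Christmann, Xiang and Zhou \cite{CXZ} prove stability under a change of
kernel for convex Lipschitz losses. Convexity is not available here.
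\item The ingredients of our proof are classical. The change of variable is the
passage to natural scale for one-dimensional diffusions, which Stone \cite{Stone}
used to treat discrete and continuous processes together. It reflects the links
of Brownian motion with splines \cite{Wahba} and with random networks of step
units \cite{Neal}. Comparing discrete and continuum problems by transporting them
to one space is the idea of Garc\'ia Trillos and Slep\v{c}ev \cite{GTS}. The
passage to the limit is the usual argument for $\Gamma$-convergence
\cite{DalMaso} and for the stability of Tikhonov regularization \cite{EKN}. Our
contribution is the exact reduction of the theorem of \cite{HTW1} to this argument.
\end{itemize}

Section~\ref{sec:RSN} describes the networks, Section~\ref{sec:main} states the
results, and Section~\ref{sec:conclusion} lists extensions. The complete proof is
in Appendix~\ref{sec:proofmain}. Appendix~\ref{sec:tails} treats unbounded kink
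positions and is not needed for the theorem of \cite{HTW1}.

\section{Randomized Shallow Neural Networks (RSNs)}\label{sec:RSN}

\begin{definition}[RSN]
Let $(b_k,v_k)_{k\in\N}$ be independent copies of a random vector $(b,v)$ in
$\R^2$. The RSN of width $n$ with output weights $w\in\R^n$ is
\[
\RN_w(x):=\sum_{k=1}^nw_k\max(0,b_k+v_kx),\qquad x\in\R.
\]
\end{definition}

\begin{assumption}[first layer]\label{as:layer}\leavevmode
\begin{enumerate}[a)]
\item Almost surely $v\ne0$, and $\xi:=-b/v$ has a Lebesgue density $g_\xi$.
\item $\E[v^2]<\infty$.
\item\label{it:bounded} There is $R>0$ such that $|\xi|<R$ almost surely.
\end{enumerate}
\end{assumption}

We write $\xi_k:=-b_k/v_k$ and discard the null set on which $v_k=0$ or
$|\xi_k|\ge R$ for some $k$.

\begin{definition}[weighting functions]
Let $g_\pm(x):=g_\xi(x)\,\E[v^2\ind_{\{\pm v>0\}}\mid\xi=x]$. These are
non-negative integrable Borel functions, and for every Borel set $A$
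\begin{equation}\label{eq:g}
\int_Ag_\pm=\E\big[v^2\ind_{\{\pm v>0,\ \xi\in A\}}\big].
\end{equation}
\end{definition}

\section{Main Theorems}\label{sec:main}

Let $\mathcal F$ be the space of primitives of locally bounded, left-continuous
functions on $\R$. For $f\in\mathcal F$, the symbol $f'$ denotes the left
derivative. This space contains all RSNs. It also contains the space $W^2$ of
twice weakly differentiable functions, that is, of $C^1$ functions with locally
absolutely continuous derivative. For a compact interval $K$ we set
\[
\|f\|_K:=\max\Big\{\sup_K|f|,\ \sup_K|f'|\Big\},\qquad
d_K(f,\mathcal A):=\inf_{h\in\mathcal A}\|f-h\|_K .
\]
This is the $W^{1,\infty}(K)$-norm of \cite{HTW1}. The suprema run over all
points of $K$, kinks included.

\begin{assumption}[loss]\label{as:loss}
The loss $L:\mathcal F\to[0,\infty)$ is continuous with respect to
$\|\cdot\|_{K_0}$ for some compact interval $K_0$.
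\end{assumption}

We fix $\alpha>0$ from now on.

\begin{definition}[ridge regularized RSN]
Let $\M_n$ be the set of all $\RN_w$ for which $w$ minimizes
$F_n(w):=L(\RN_w)+\alpha n\|w\|_2^2$ over $\R^n$.
\end{definition}

The set $\M_n$ is non-empty, because $F_n$ is continuous and coercive.

\begin{definition}[adapted regression spline]\label{def:spline}
Let $\T$ consist of the pairs $(f_+,f_-)\in W^2\times W^2$ such that $f_\pm''=0$
almost everywhere on $\{g_\pm=0\}$, and $f_\pm(x)\to0$ and $f_\pm'(x)\to0$ as
$x\to\mp\infty$. With $\inf\emptyset=\infty$, put
\begin{align*}
Q(f_+,f_-)&:=\int_{\{g_+>0\}}\frac{(f_+'')^2}{g_+}
            +\int_{\{g_->0\}}\frac{(f_-'')^2}{g_-},\\
P(f)&:=\inf\{Q(f_+,f_-):(f_+,f_-)\in\T,\ f_++f_-=f\}.
\end{align*}
The adapted regression splines are the elements of $\M:=\argmin_{W^2}F$, where
$F:=L+\alpha P$.
\end{definition}

\subsection{Ridge Regularized RSN \texorpdfstring{$\to$}{to} Adapted Spline}

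\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:layer} and~\ref{as:loss} the set $\M$ is non-empty.
Almost surely, for every compact interval $K$,
\begin{equation}\label{eq:as}
\lim_{n\to\infty}\ \sup_{f\in\M_n}d_K(f,\M)=0 .
\end{equation}
In particular $d_K(f_n,\M)\to0$ in probability for every choice of $f_n\in\M_n$.
\end{theorem}

\begin{corollary}[convex case]\label{cor:convex}
If moreover $L$ is convex, then $\M_n=\{f_n\}$ and $\M=\{f^*\}$ are singletons,
and almost surely $\|f_n-f^*\|_K\to0$ for every compact interval $K$.
\end{corollary}

Both statements are proved in Appendix~\ref{sec:proofs}.

\subsection{The Theorem of Heiss, Teichmann and Wutte}

The hypotheses of \cite[Theorem~3.9]{HTW1} consist of Assumption~\ref{as:layer}
and the following.
\begin{enumerate}[(H1)]
\item On $\supp g_\xi$, the functions $g_\xi$ and $1/g_\xi$ and the conditional
law of $v$ given $\xi=x$ are uniformly continuous.
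\item $g_\xi(0)\neq0$, and the law of $(b,v)$ is invariant under a change of sign
(see Remark~\ref{rem:symmetry}).
\item The loss $L\ge0$ is continuous, and Lipschitz on a sublevel set, with
respect to $\|f\|_{L^p(K_0,\nu)}+\|f'\|_{L^p(K_0,\nu)}$. Here $1\le p<\infty$,
and $\nu$ is a finite measure that is absolutely continuous apart from finitely
many atoms.
\end{enumerate}
Put $g(x):=\frac12g_\xi(x)\E[v^2\mid\xi=x]$. Their penalty is
\[
P^g_\pm(f):=2g(0)\min\int_{\supp g}\frac{(f_+'')^2+(f_-'')^2}{g},
\]
the minimum being over the decompositions $f=f_++f_-$ in $W^2$ that satisfy
$\supp f_\pm''\subseteq\supp g$ and the conditions at $\mp\infty$ of
Definition~\ref{def:spline}.

\begin{corollary}[{\cite[Theorem~3.9]{HTW1}}]\label{cor:HTW}
Suppose that Assumption~\ref{as:layer} and \textup{(H1)--(H3)} hold, and let
$\tilde\lambda=2\lambda ng(0)>0$ be the ridge parameter, with $\lambda>0$ fixed.
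For each $n$ let $w^n$ be any minimizer of $L(\RN_w)+\tilde\lambda\|w\|_2^2$.
Then, for every compact interval $K$,
\[
d_K\Big(\RN_{w^n},\ \argmin_{W^2}\,(L+\lambda P^g_\pm)\Big)\to0
\quad\text{in probability.}
\]
\end{corollary}

\begin{proof}
The seminorm in (H3) is at most $2\nu(K_0)^{1/p}\|f\|_{K_0}$, so
Assumption~\ref{as:loss} holds. By (H2), the pairs $(\xi,v)$ and $(\xi,-v)$ have
the same law, so $g_+=g_-=g$ almost everywhere. By (H1), $g_\xi$ is positive on
its support, and $\E[v^2\mid\xi]>0$ almost surely. Thus $\supp g$ and $\{g>0\}$
differ by a null set. The infimum defining $P$ is attained when finite
(Lemma~\ref{le:spline}), and so $P^g_\pm=2g(0)P$. Apply Theorem~\ref{thm:main}
with $\alpha=2\lambda g(0)$.
\end{proof}

Taking $\alpha=\lambda$ in Theorem~\ref{thm:main} gives the asymmetric version
\cite[Corollary~B.4]{HTW1}, and Corollary~\ref{cor:convex} gives
\cite[Corollary~3.10]{HTW1}.

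\begin{remark}[symmetry]\label{rem:symmetry}
In \cite[Assumption~3]{HTW1} symmetry is written for $b$ and $v$ separately, and
it is used in the form $g_+=g_-$. For independent $b$ and $v$ it implies the joint
symmetry $(b,v)\sim(-b,-v)$ meant in (H2). For dependent $b$ and $v$, symmetric
marginals alone do not suffice. Let $\xi$ be uniform on $[-1,1]$, let $v=\pm1$
with conditional probabilities $\frac12(1\pm c\cos\pi\xi)$, where $0\le c<1$, and
let $b=-v\xi$. Both marginals are symmetric, and $g=\frac14\ind_{[-1,1]}$ for
every $c$. For $L(f)=(f(1)-1)^2$, the optimal network takes the value
$\kappa_n/(\kappa_n+\alpha)$ at $1$, where
\[
\kappa_n=\frac1n\sum_{k=1}^n\max(0,b_k+v_k)^2\to\frac23-\frac c{\pi^2}.
\]
So $g$ does not determine the limit. Theorem~\ref{thm:main} assumes no symmetry
and identifies the limit in this case too.
\end{remark}

\section{Conclusion and Extensions}\label{sec:conclusion}

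Ridge regression for an RSN is adapted spline regression run on an empirical
clock, and the wide limit is the convergence of that clock. The proof relies on
the ordering of the real line and gives no rate. It extends in three directions.
\begin{enumerate}[i.]
\item The kinks need not be bounded: $\E[b^2]<\infty$ is enough
(Theorem~\ref{thm:tails}). This admits independent centered Gaussian or uniform
weights and biases, which Assumption~\ref{as:layer}\ref{it:bounded} excludes.
\item Randomness enters only through Lemma~\ref{le:clock}. Hence \eqref{eq:as}
holds for any sequence of first layers, random or not, whose kinks lie in $(-R,R)$
and whose clocks converge uniformly to those of $g_\pm$.
\item The networks need only minimize $F_n$ up to an error $o(1)$. Such an error
disappears in the limit \eqref{eq:chain}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{CMM} M.~Celentano, T.~Misiakiewicz and A.~Montanari,
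\emph{Minimum complexity interpolation in random features models},
arXiv:2103.15996.

\bibitem{CXZ} A.~Christmann, D.~Xiang and D.-X.~Zhou,
\emph{Total stability of kernel methods}, arXiv:1709.07625.

\bibitem{DalMaso} G.~Dal Maso,
\emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.

\bibitem{EKN} H.~W.~Engl, K.~Kunisch and A.~Neubauer,
\emph{Convergence rates for Tikhonov regularisation of non-linear ill-posed
problems}, Inverse Problems 5 (1989), 523--540.

\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v{c}ev,
\emph{Continuum limit of total variation on point clouds},
Arch. Ration. Mech. Anal. 220 (2016), 193--241.

\bibitem{HTW1} J.~Heiss, J.~Teichmann and H.~Wutte,
\emph{How (implicit) regularization of ReLU neural networks characterizes the
learned function. Part I: the 1-D case of two layers with random first layer},
arXiv:1911.02903. Numbering follows the revised version with general losses.

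\bibitem{HTW2} J.~Heiss, J.~Teichmann and H.~Wutte,
\emph{How (implicit) regularization of ReLU neural networks characterizes the
learned function. Part II: the multi-D case of two layers with random first
layer}, arXiv:2303.11454.

\bibitem{JM} H.~Jin and G.~Mont\'ufar,
\emph{Implicit bias of gradient descent for mean squared error regression with
two-layer wide neural networks}, arXiv:2006.07356.

\bibitem{LM} S.~Liang and G.~Mont\'ufar,
\emph{Implicit bias of mirror flow for shallow neural networks in univariate
regression}, arXiv:2410.03988.

\bibitem{Neal} R.~M.~Neal,
\emph{Bayesian Learning for Neural Networks}, Springer, 1996.

\bibitem{Stone} C.~Stone,
\emph{Limit theorems for random walks, birth and death processes, and diffusion
processes}, Illinois J. Math. 7 (1963), 638--660.

\bibitem{Wahba} G.~Wahba,
\emph{Improper priors, spline smoothing and the problem of guarding against model
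errors in regression}, J. Roy. Statist. Soc. Ser. B 40 (1978), 364--372.

\bibitem{Williams} F.~Williams, M.~Trager, C.~Silva, D.~Panozzo, D.~Zorin and
J.~Bruna, \emph{Gradient dynamics of shallow univariate ReLU networks},
arXiv:1906.07842.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We define the change of variable, deduce the theorem from four lemmas, and then
prove the lemmas. Integrals are oriented, and $\|\cdot\|$ is the norm of
$L^2(\R)$.

\begin{definition}[clocks]
For $x\in[-\infty,\infty]$ let
\begin{align*}
G_n^+(x)&:=\frac1n\sum_{k=1}^nv_k^2\ind_{\{v_k>0,\ \xi_k<x\}},
 & G^+(x)&:=\int_{-\infty}^xg_+,\\
G_n^-(x)&:=-\frac1n\sum_{k=1}^nv_k^2\ind_{\{v_k<0,\ \xi_k\ge x\}},
 & G^-(x)&:=-\int_x^{\infty}g_-,
\end{align*}
and let $\delta_n:=\max_\pm\sup_x|G_n^\pm(x)-G^\pm(x)|$.
\end{definition}

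All four clocks are bounded, non-decreasing and left-continuous, and $G^\pm$ are
absolutely continuous. The ranges $J_\pm:=G^\pm(\R)$ are bounded intervals on
opposite sides of $0$.

\begin{definition}[common parametrization]
For $u\in L^2(\R)$ write $U(t):=\int_0^tu$ and define
\begin{equation}\label{eq:S}
S_n^\pm u(x):=\int_{\mp\infty}^xU(G_n^\pm(y))\,dy,\qquad
S^\pm u(x):=\int_{\mp\infty}^xU(G^\pm(y))\,dy .
\end{equation}
Put $S_n:=S_n^++S_n^-$ and $S:=S^++S^-$, and
\[
\Phi_n(u):=L(S_nu)+\alpha\|u\|^2,\qquad \Phi(u):=L(Su)+\alpha\|u\|^2 .
\]
\end{definition}

The integrands in \eqref{eq:S} are bounded and left-continuous, and they vanish
between $\mp\infty$ and $\mp R$. So the integrals exist, belong to $\mathcal F$,
and have the integrands as left derivatives.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{le:clock}, $\delta_n\to0$ almost surely. Fix such an outcome and
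any $f_n\in\M_n$.
\begin{enumerate}[label=\emph{Step \arabic*.},wide]
\item Write $f_n=\RN_{w^n}$ with $w^n$ minimizing $F_n$.
Lemma~\ref{le:network}\,b) gives $u_n$ with $S_nu_n=f_n$ and
$\Phi_n(u_n)=\min F_n$. By Lemma~\ref{le:network}\,a), $\Phi_n\ge\min F_n$
everywhere. So $u_n$ minimizes $\Phi_n$, and
$\alpha\|u_n\|^2\le\Phi_n(0)=L(0)$.

\item Every subsequence therefore has a further subsequence along which $u_n$
converges weakly in $L^2(\R)$ to some $u^*$. Along it, Lemma~\ref{le:limit} gives
$f_n\to Su^*$ in every $\|\cdot\|_K$, and also $S_nu\to Su$ for every fixed $u$.
As $L$ is continuous and the norm is weakly lower semicontinuous,
\begin{equation}\label{eq:chain}
\Phi(u^*)\le\liminf\Phi_n(u_n)\le\lim\Phi_n(u)=\Phi(u)
\qquad\text{for all }u\in L^2(\R).
\end{equation}

\item By Lemma~\ref{le:spline} we have $Su^*\in W^2$ and, for every $f\in W^2$,
\[
F(Su^*)\le\Phi(u^*)\le\inf\{\Phi(u):Su=f\}=F(f).
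\]
Hence $Su^*\in\M$, and in particular $\M\ne\emptyset$.
\end{enumerate}
If \eqref{eq:as} failed, we could choose the $f_n$ with $d_K(f_n,\M)$ bounded away
from zero along a subsequence. This contradicts Steps 2 and 3.
\end{proof}

\begin{lemma}[networks]\label{le:network}\leavevmode
\begin{enumerate}[a)]
\item For every $u\in L^2(\R)$ there is $w\in\R^n$ with $S_nu=\RN_w$ and
$n\|w\|_2^2\le\|u\|^2$.
\item For every $w\in\R^n$ there is $u\in L^2(\R)$ with $S_nu=\RN_w$ and
$n\|w\|_2^2=\|u\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give neuron $k$ an interval $I_k$ of length $v_k^2/n$. Starting from $0$, lay the
intervals with $v_k>0$ end to end towards the right, in order of increasing
$\xi_k$. Lay those with $v_k<0$ towards the left, in order of decreasing $\xi_k$.
Up to endpoints, $[0,G_n^+(x)]$ is then the union of the $I_k$ with $v_k>0$ and
$\xi_k<x$, and $[G_n^-(x),0]$ is the union of those with $v_k<0$ and
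$\xi_k\ge x$. Given $u$, put $w_k:=|v_k|^{-1}\int_{I_k}u$. Then
\begin{equation}\label{eq:slopes}
U(G_n^+(x))=\sum_{v_k>0}w_kv_k\ind_{\{\xi_k<x\}},\qquad
U(G_n^-(x))=\sum_{v_k<0}w_kv_k\ind_{\{\xi_k\ge x\}} .
\end{equation}
Integrating as in \eqref{eq:S} turns the $k$th term into
$w_k\max(0,v_k(x-\xi_k))$, so $S_nu=\RN_w$. The Cauchy--Schwarz inequality gives
$nw_k^2\le\int_{I_k}u^2$, which proves a). For b), take
$u=\sum_knw_k|v_k|^{-1}\ind_{I_k}$.
\end{proof}

\begin{lemma}[splines]\label{le:spline}
The operator $S$ maps $L^2(\R)$ into $W^2$, and for every $f\in W^2$
\begin{equation}\label{eq:P}
P(f)=\inf\{\|u\|^2:Su=f\}.
\end{equation}
If $P(f)<\infty$, both this infimum and the one defining $P(f)$ are attained.
\end{lemma}

\begin{proof}
We take Borel representatives throughout. The substitution rule for monotone
absolutely continuous functions states that
\begin{equation}\label{eq:subst}
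\int_0^{G^\pm(x)}\varphi=\int_{\mp\infty}^x(\varphi\circ G^\pm)\,g_\pm,
\qquad x\in[-\infty,\infty],
\end{equation}
whenever $\varphi$ is non-negative or locally integrable.

Let $u\in L^2(\R)$. Taking $\varphi=u$ shows that $S^\pm u\in W^2$ and
\begin{equation}\label{eq:second}
(S^\pm u)''=(u\circ G^\pm)\,g_\pm .
\end{equation}
Both $S^\pm u$ and its derivative $U\circ G^\pm$ tend to $0$ at $\mp\infty$, so
$(S^+u,S^-u)\in\T$. Taking $\varphi=u^2$ gives
$Q(S^+u,S^-u)=\int_{J_+\cup J_-}u^2\le\|u\|^2$. This proves ``$\le$'' in
\eqref{eq:P}.

Conversely, let $(f_+,f_-)\in\T$ have finite $Q$. Put $h_\pm:=f_\pm''/g_\pm$ on
$\{g_\pm>0\}$ and $h_\pm:=0$ elsewhere. Let $q_\pm:J_\pm\to\R$ be a right inverse
of $G^\pm$. It is increasing, hence Borel. Define $u:=h_\pm\circ q_\pm$ on
$J_\pm\setminus\{0\}$ and $u:=0$ elsewhere. The clock $G^\pm$ has countably many
maximal non-degenerate intervals of constancy. On these, $g_\pm=0$ almost
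everywhere. Off them, $G^\pm(x)\neq0$ and $q_\pm(G^\pm(x))=x$. Therefore
\[
(u\circ G^\pm)\,g_\pm=f_\pm''\quad\text{almost everywhere.}
\]
Now \eqref{eq:subst} with $\varphi=u^2$ gives $\|u\|^2=Q(f_+,f_-)<\infty$. By
\eqref{eq:second} the difference $S^\pm u-f_\pm$ is affine. It tends to $0$ at
$\mp\infty$, so it vanishes. This proves ``$\ge$''.

Finally, each $u\mapsto Su(x)$ is a bounded linear functional. If $P(f)<\infty$,
then $\{u:Su=f\}$ is thus a non-empty closed affine subspace, and it has an
element $u$ of least norm. The pair $(S^+u,S^-u)$ attains $P(f)$.
\end{proof}

\begin{lemma}[Glivenko--Cantelli]\label{le:clock}
Almost surely, $\delta_n\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:g} and the strong law of large numbers, almost surely
$G_n^\pm(x)\to G^\pm(x)$ for all $x\in\mathbb Q\cup\{-\infty,\infty\}$. Let
$\varepsilon>0$. Since $G^\pm$ is bounded, monotone and continuous, there are such
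points $-\infty=x_0<\dots<x_m=\infty$ with
$G^\pm(x_j)-G^\pm(x_{j-1})\le\varepsilon$ for all $j$. By monotonicity,
\[
\sup_x|G_n^\pm(x)-G^\pm(x)|\le\varepsilon+\max_j|G_n^\pm(x_j)-G^\pm(x_j)|
\to\varepsilon .\qedhere
\]
\end{proof}

\begin{lemma}[continuity]\label{le:limit}
Suppose that, along some sequence of indices, $\delta_n\to0$ and $u_n\to u$ weakly
in $L^2(\R)$. Then $\|S_nu_n-Su\|_K\to0$ along it, for every compact interval $K$.
\end{lemma}

\begin{proof}
Let $C:=\sup_n\|u_n\|<\infty$ and $U_n(t):=\int_0^tu_n$. Weak convergence gives
$U_n\to U$ pointwise. By the Cauchy--Schwarz inequality,
$|U_n(s)-U_n(t)|\le C|s-t|^{1/2}$, so the convergence is uniform on bounded sets.
Hence
\begin{equation}\label{eq:uniform}
e_n^\pm:=\sup_{\R}|U_n\circ G_n^\pm-U\circ G^\pm|
\le C\sqrt{\delta_n}+\sup_{J_\pm}|U_n-U|\to0 .
\end{equation}
This is the claim for the derivatives. Integrating from $\mp R$ gives
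$|S_n^\pm u_n(x)-S^\pm u(x)|\le(R+|x|)\,e_n^\pm$.
\end{proof}

\begin{remark}[choice of minimizers]
Steps 1--3 apply to any deterministic sequence of first layers, of any widths,
with kinks in $(-R,R)$ and clock errors tending to zero. By contradiction, for
each $K$ and $\varepsilon>0$ there is thus a deterministic $\eta>0$ such that
$\delta_n<\eta$ implies $d_K(f,\M)<\varepsilon$ for all $f\in\M_n$. Since
$\PP[\delta_n<\eta]\to1$, convergence in probability holds even if the first layer
is redrawn for each $n$. It holds in outer probability if the minimizers are not
chosen measurably.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:convex}}

\begin{proof}
Both $F_n$ and $\Phi$ are strictly convex. So $\M_n$ is a singleton, and $u^*$
from \eqref{eq:chain} is the only minimizer of $\Phi$. Let $f\in\M$. Then
$F(f)\le F(Su^*)\le\Phi(u^*)<\infty$, and Lemma~\ref{le:spline} gives $u$ with
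$Su=f$ and $\Phi(u)=F(f)$. Hence $u=u^*$ and $f=Su^*$. The convergence is
\eqref{eq:as}.
\end{proof}

\section{Leaving Assumption~\ref{as:layer}\ref{it:bounded}}\label{sec:tails}

In a footnote to \cite[Assumption~2]{HTW1}, the authors suggest that
$\int x^2g(x)\,dx<\infty$ should suffice for the adapted spline to exist. By
\eqref{eq:g} we have $\int x^2(g_++g_-)\,dx=\E[b^2]$. One more estimate shows that
this condition gives both existence and convergence.

\begin{theorem}\label{thm:tails}
Theorem~\ref{thm:main} (for measurably chosen $f_n$ in its last sentence) and
Corollary~\ref{cor:convex} remain true if
Assumption~\ref{as:layer}\ref{it:bounded} is replaced by $\E[b^2]<\infty$.
\end{theorem}

\begin{proof}
The bound $R$ was used twice: to see that the integrals \eqref{eq:S} exist and are
bounded functionals of $u$, and in the last line of the proof of
Lemma~\ref{le:limit}. For $r\in\N$ put
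\[
\tau(r):=\E\big[b^2\ind_{\{|\xi|>r\}}\big],\qquad
\tau_n(r):=\frac1n\sum_{k=1}^nb_k^2\ind_{\{|\xi_k|>r\}} .
\]
Then $\tau(r)\to0$ as $r\to\infty$, and almost surely $\tau_n(r)\to\tau(r)$ for all
$r$. We restrict to this event. From \eqref{eq:subst} and \eqref{eq:slopes},
Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{align*}
\int_{-\infty}^{-r}|U\circ G^+|
 &\le\int_{-\infty}^{-r}|z|\,|u(G^+(z))|\,g_+(z)\,dz\le\|u\|\sqrt{\tau(r)},\\
\int_{-\infty}^{-r}|U\circ G_n^+|
 &\le\sum_{v_k>0,\ \xi_k<-r}|w_k|\,|b_k|\le\|u\|\sqrt{\tau_n(r)} .
\end{align*}
The same bounds hold for $G^-$ and $G_n^-$ on $[r,\infty)$. This settles the first
use. For the second, \eqref{eq:uniform} is unchanged, and for $K\subseteq[-r,r]$
we obtain
\[
\sup_K|S_n^\pm u_n-S^\pm u|\le2r\,e_n^\pm+C\sqrt{\tau_n(r)}+C\sqrt{\tau(r)} .
\]
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\end{document}
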